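\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Unequal Time Constants Can Split the Stable Input Set of a Continuous-Time Recurrent Neural Network into Factorially Many Islands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A general theory of neural circuits should tell us how complicated the parameter space of a circuit can be, and which simplifications leave its structure intact. We take up both questions for continuous-time recurrent neural networks with $n$ logistic neurons. Consider the set of constant inputs at which such a circuit has a linearly stable equilibrium. If the time constants are equal, this set is connected whenever no self-weight equals 4. If they are not all equal, however slight the difference, and $n\ge7$, then for an open set of weight matrices it has at least $2^{n-6}(n-6)!$ bounded components. It never has more than $(12n)^n$ components. We also prove two results that hold for any time constants. For $n\ge3$, the largest number of regions into which the saddle-node and Hopf manifolds divide the space of activation function derivatives lies between $(n-2)!$ and $(6n)^n$. The largest number of transversal $n$-fold zero-eigenvalue points of a circuit is exactly $2^n n!$.
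\end{abstract}

\section{Introduction}

A continuous-time recurrent neural network (CTRNN) with $n$ logistic neurons is a system
\begin{equation}\label{eq:model}
T\dot y=-y+W\sigma(y+\theta)
\end{equation}
in which $T=\diag(\tau_1,\dots,\tau_n)$ holds the positive time constants, $W$ is a real weight matrix, and $\sigma(x)=1/(1+\exp(-x))$ acts componentwise. Biases and constant external inputs are combined in the net input $\theta$.

There is a sustained effort to map the parameter space of this model \cite{beer95,beer06}. Following Haschke and Steil \cite{haschke}, one fixes $W$, finds the bifurcation manifolds in the space of activation function derivatives, and carries them over to net input space. Beer \cite{beer21} extended this analysis to the local bifurcations of codimension 2 and worked it out for circuits of up to four neurons. He set the time constants to one to keep the formulas manageable. Among the next steps he proposed were restoring the time constants, and tracing the structure of parameter space downward from organizing centers of high codimension.

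In this paper we determine, up to exponential factors, how many pieces such a map can have. We find that the time constants matter a great deal. When they are equal, the net inputs that admit a linearly stable equilibrium form a connected set, provided that no self-weight equals 4. For any other choice of time constants with $n\ge7$, suitable weights break this set into factorially many islands. It is enough for one neuron to differ from the others by an arbitrarily small amount. Even with equal time constants, the full chart, which includes the unstable equilibria, can have factorially many regions and factorially many sheets of codimension-2 bifurcations. Finally, we find the exact maximum number of transversal organizing centers at which all $n$ eigenvalues vanish. Beer's 3-neuron example turns out to attain it.

The closest earlier counts that we know of come from control theory, where the division of a parameter space by the number of unstable eigenvalues is called D-decomposition \cite{gryazina}. The stabilizing values of one output feedback gain form at most $\lceil n/2\rceil$ intervals for a system with $n$ states \cite{bu}, while Feng and Lavaei \cite{feng} showed that the stabilizing decentralized controllers can have exponentially many components. Our lower bounds are factorial, and a CTRNN presents two further obstacles. There is no fixed plant, since the gain of every neuron varies with the input. In addition, one input can support many equilibria, all of which must be unstable on the boundary that separates an island from its neighbors.

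Our constructions draw on several existing ideas. The number $n!$ is the classical count of complex solutions to the additive inverse eigenvalue problem \cite{friedland}. That all of these solutions can be real for a nilpotent target comes from a theorem of Mukhin, Tarasov and Varchenko \cite{mtv}. We place their matrix in a circuit using the weak-coupling scaling near a multiple cusp described by Hoppensteadt and Izhikevich \cite{hoppensteadt}. Encoding an inequality as a stability condition is familiar from hardness proofs in control \cite{blondel,barkai}. What we add is a subcircuit of at most six neurons that isolates all of the nilpotent points at once by a single inequality, and that cannot be disabled by changing its own gains.

The next section fixes notation and states the results. We then prove the upper bounds, first for arbitrary and then for equal time constants. Next we develop the parts from which our circuits are built, and assemble them into three families of examples. We close with the limitations of the results and some open questions.

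\section{Preliminaries}

We write $I$ for an identity matrix, $e$ for a vector of ones, and $\|\cdot\|$ for the maximum norm and its operator norm. Put $x=y+\theta$. Each $x\in\R^n$ is an equilibrium for exactly one net input,
\begin{equation*}
\Theta(x)=x-W\sigma(x).
\end{equation*}
The Jacobian there depends only on the \emph{gains} $s_j=\sigma'(x_j)\in(0,1/4]$:
\begin{equation*}
A(s)=T^{-1}(W\diag(s)-I).
\end{equation*}
For each sign vector $\varsigma\in\{\pm1\}^n$, the gains determine a unique $x=X_\varsigma(s)$ with all $\varsigma_jx_j\ge0$, and $X_\varsigma$ is continuous.

We will also use a centered form of the equilibrium equation. Let
\begin{equation*}
h(x)=4\sigma(x)-2=2\tanh(x/2)=x-x^3/12+O(x^5).
\end{equation*}
Then $\theta=\Theta(x)$ is equivalent to
\begin{equation}\label{eq:centered}
\vartheta=T^{-1}(x-h(x))-A(e/4)\,h(x),\qquad\text{where }\vartheta\equiv T^{-1}(\theta+We/2).
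\end{equation}

An equilibrium is \emph{stable} if every eigenvalue of $A$ has negative real part. The \emph{stable input set} $\mathcal R$ consists of the $\theta$ for which (\ref{eq:model}) has a stable equilibrium. An \emph{island} is a bounded connected component of $\mathcal R$.

A \emph{region} is a connected component of the set of $s\in(0,1/4]^n$ at which $A(s)$ has no eigenvalue on the imaginary axis. A \emph{sheet} is a connected component of the set on which the eigenvalues on that axis, with multiplicity, follow one of the patterns
\begin{gather*}
\mathcal S:\ 0,\qquad \mathcal H:\ \pm i\omega,\qquad \mathcal{BT}:\ 0,0,\\
\mathcal{ZH}:\ 0,\pm i\omega,\qquad \mathcal{HH}:\ \pm i\omega_1,\pm i\omega_2,
\end{gather*}
for some $\omega>0$ or $\omega_1>\omega_2>0$. These are the eigenvalue conditions for saddle-node, Hopf, Bogdanov-Takens, zero-Hopf and Hopf-Hopf bifurcations. As in \cite{beer21}, we do not impose nondegeneracy conditions on normal form coefficients.

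A \emph{transversal nilpotent point} is an $x\in\R^n$ at which $A(\sigma'(x))$ is nilpotent and the map from $x$ to the $n$ nonleading coefficients of the characteristic polynomial has an invertible derivative. For $n=1,2,3$ these are saddle-node, Bogdanov-Takens and triple-zero points.

In each of the following theorems the time constants are given in advance, and the weights that we construct depend on them.

\begin{theorem}\label{thm:islands}
\begin{enumerate}
\item[(a)] For all $W$ and $T$, the set $\mathcal R$ has at most $(12n)^n$ connected components.
\item[(b)] If the time constants are equal, then $\mathcal R$ has at most $2^n$ components, and it is connected if $w_{jj}\ne4$ for all $j$.
\item[(c)] If the time constants are not all equal and $n\ge7$, then $\mathcal R$ has at least $2^{n-6}(n-6)!$ islands for every $W$ in some nonempty open set.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:regions}
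Every circuit has at most $(6n)^n$ regions. For any time constants and $n\ge3$, some $W$ gives at least $(n-2)!$ regions. If $n\ge6$, the same $W$ gives at least $(n-2)!$ sheets of each of the types $\mathcal S$, $\mathcal H$, $\mathcal{BT}$, $\mathcal{ZH}$ and $\mathcal{HH}$.
\end{theorem}

\begin{theorem}\label{thm:centers}
For any $n\ge1$ and any time constants, the maximum over $W$ of the number of transversal nilpotent points is $2^nn!$. It is attained with all of these points at distinct net inputs.
\end{theorem}

Besides standard analysis and algebraic geometry, we use three published results.

\medskip\noindent\textbf{Reality theorem} \cite[Theorem 4.2]{mtv}. Let $\alpha_1,\dots,\alpha_m$ be real and distinct modulo $\pi$. Consider a matrix with off-diagonal entries $1/\sin(\alpha_j-\alpha_k)$ and complex diagonal entries. If its characteristic polynomial has real coefficients and all of its roots satisfy $|\Im\lambda|\le1$, then the diagonal entries are real.

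\medskip\noindent\textbf{Multihomogeneous B\'ezout bound} \cite{morgan}. Divide $N$ variables into groups of sizes $k_1,\dots,k_l$. If the $i$th of $N$ polynomial equations has degree at most $\delta_{ij}$ in group $j$, then the number of nonsingular solutions is at most the coefficient of $\prod_jz_j^{k_j}$ in $\prod_i\sum_j\delta_{ij}z_j$.

\medskip\noindent\textbf{P-matrices} \cite{fiedler}. A real matrix $P$ is a P-matrix if all of its principal minors are positive. In that case every real $z\ne0$ has an index $j$ with $z_j(Pz)_j>0$.

\section{Upper Bounds}

\subsection{Arbitrary Time Constants}

We count regions by counting critical points, as in \cite{milnor}. The bialternate product condition for a Hopf bifurcation has degree up to $n(n-1)/2$, so applying that method to it directly gives a bound of order $n^{2n}$, up to an exponential factor. We do better by replacing the condition with a linear system of size $n$.

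Let $f_s(\lambda)=\det(\lambda I-A(s))$. Since $s_j$ occurs in only one column of $A(s)$, the coefficients of $f_s$ have degree at most one in each $s_j$. Define
\begin{equation*}
L(s)u=f_s(\lambda)u(-\lambda)+f_s(-\lambda)u(\lambda).
\end{equation*}
This maps real polynomials $u$ of degree less than $n$ to even polynomials of degree at most $2n-2$. We identify both spaces with $\R^n$ by their coefficients.

If $L(s)u=1$ has a solution, then $f_s(\lambda)$ and $f_s(-\lambda)$ are coprime. If they are coprime, then $L(s)u=0$ forces $f_s$ to divide $u$, so $u=0$ and $L(s)$ is invertible. Solvability, coprimality and invertibility are therefore equivalent. Let $\Omega$ be the subset of $(0,1/4)^n$ on which they hold. The roots of $f_0$ are negative, so $\det L$ is a nonzero polynomial and $\Omega$ is open and dense. An eigenvalue on the imaginary axis would be a common root of $f_s(\lambda)$ and $f_s(-\lambda)$, so there is none on $\Omega$. Hence every region contains a component of $\Omega$.

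On $\Omega$, let $u(s)$ solve $L(s)u=1$, and put
\begin{equation*}
V(s)=\tfrac12u(s)^Tu(s)-\sum_j\ln\big(s_j(1-4s_j)\big)+\sum_jc_js_j .
\end{equation*}
If $V$ is bounded above along a sequence, then a subsequence of $(s,u(s))$ converges to a solution of $L(s)u=1$ with $s\in(0,1/4)^n$, so that $s\in\Omega$. Thus $V$ tends to $+\infty$ at the boundary of $\Omega$ and has a critical point in each component. By Sard's theorem we may choose the $c_j$ so that all critical points are nondegenerate. Each critical point gives a solution $(s,u,v)$ of
\begin{gather*}
L(s)u=1,\qquad L(s)^Tv=u,\\
s_j(1-4s_j)\big(c_j-v^T(\partial_jL)u\big)=1-8s_j\qquad(j=1,\dots,n).
\end{gather*}
This solution is nonsingular. Indeed, the first $2n$ equations have an invertible Jacobian in $(u,v)$, and eliminating these variables leaves $s_j(1-4s_j)\partial_jV=0$.

Take each $s_j$ as one group of variables and $(u,v)$ as another. The first $2n$ equations have degree at most one in every group. The others have degree at most two in every group, because $\partial_jL$ does not involve $s_j$. The number of regions is therefore at most
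\begin{equation*}
2^n\frac{(3n)!}{(2n)!}\le(6n)^n .
\end{equation*}
This is the upper bound in Theorem \ref{thm:regions}.

The set $\mathcal P$ of stable gain vectors is a union of regions, and $\mathcal R$ is the union of its $2^n$ continuous images
\begin{equation*}
\mathcal R_\varsigma=\Theta(X_\varsigma(\mathcal P)).
\end{equation*}
This proves Theorem \ref{thm:islands}(a).

\subsection{Equal Time Constants}

Suppose that $T=\tau I$. Then $s\in\mathcal P$ exactly when every eigenvalue of $W\diag(s)$ has real part less than 1. This property is preserved when $s$ is multiplied by a number in $(0,1]$, and it holds throughout a small cube $(0,s_0]^n$. Hence $\mathcal P$ is path-connected, and so is each of the $2^n$ sets $\mathcal R_\varsigma$.

Now assume that no self-weight equals 4. It suffices to show that $\mathcal R_\varsigma$ meets $\mathcal R_{\varsigma'}$ whenever $\varsigma$ and $\varsigma'$ differ in a single position $j$. If $w_{jj}<4$, take $s_j=1/4$ and all other gains small. The eigenvalues of $W\diag(s)$ are then close to $w_{jj}/4$ or to $0$, so $s\in\mathcal P$. Moreover $X_\varsigma(s)=X_{\varsigma'}(s)$.

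If $w_{jj}>4$, take
\begin{equation*}
\theta_k=\varsigma_kR\quad(k\ne j),\qquad \theta_j=-\frac{w_{jj}}2-\sum_{k\ne j,\ \varsigma_k=1}w_{jk}.
\end{equation*}
As $R\to\infty$, the vector field (\ref{eq:model}) converges in $C^1$, on compact sets of $y$, to one in which the outputs of the neurons $k\ne j$ are constant. In the limit,
\begin{equation*}
\tau\dot x_j=-x_j+w_{jj}\big(\sigma(x_j)-\tfrac12\big),
\end{equation*}
and every other $y_k$ decays linearly toward a function of $x_j$. Since $\sigma-1/2$ is odd, bounded and strictly concave on $(0,\infty)$, the limiting system has two stable equilibria, with opposite signs of $x_j$. Both persist for large $R$, giving $\theta\in\mathcal R_\varsigma\cap\mathcal R_{\varsigma'}$. This proves Theorem \ref{thm:islands}(b).

The condition on the self-weights cannot simply be dropped. A single neuron with $w_{11}=4$ has $\mathcal R=\R\setminus\{-2\}$, the missing point being its cusp.

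\section{Circuit Construction}

Our circuits have two parts. A \emph{core} of $m$ neurons has $m!$ gain vectors at which its Jacobian is nilpotent. A \emph{guard} of two or six neurons is poised at a Hopf bifurcation. We couple them so that, within a prescribed range of gains, the whole spectrum can lie on a chosen side of the imaginary axis only near those $m!$ points.

\subsection{The Core}

Let $M$ be the $m\times m$ matrix with
\begin{equation*}
M_{jj}=0,\qquad M_{jk}=\frac1{\sin(\pi(j-k)/m)}\quad(j\ne k).
\end{equation*}
For $d\in\C^m$ write $D=\diag(d)$ and $\chi(d)=\det(\lambda I-M-D)$. We regard $\chi$ as a map into the space of monic polynomials of degree $m$, and set $\mathcal N=\chi^{-1}(\lambda^m)$. The first lemma combines the reality theorem with the principle that a map with only real fibers over real points cannot ramify there \cite{kummer}. We give a direct argument.

\begin{lemma}\label{lem:real}
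The set $\mathcal N$ consists of $m!$ real points, at each of which the derivative of $\chi$ is invertible.
\end{lemma}

\begin{proof}
Up to sign, the leading forms of the coefficients of $\chi(d)$ are the elementary symmetric polynomials in $d$. These have degrees $1,\dots,m$ and vanish together only at $0$. By B\'ezout's theorem, every fiber of $\chi$ is finite and has $m!$ points counted with multiplicity. The points of $\mathcal N$ are real by the reality theorem.

Fix $d^0\in\mathcal N$ and a real polynomial $f$ of degree less than $m$. The set $\{(d,t):\chi(d)=\lambda^m+tf\}$ is defined by $m$ equations in $\C^{m+1}$ and has finite fibers over $t$. It is therefore a curve, with a convergent Puiseux branch
\begin{equation*}
t=z^k,\qquad d=d^0+\sum_{j\ge1}c_jz^j .
\end{equation*}
The reality theorem makes $d$ real whenever $t$ is small and real. Taking $z$ real shows that every $c_j$ is real. Taking $z\in\exp(i\pi/k)\R$ then shows that $c_j=0$ unless $k$ divides $j$. Thus $d$ is a power series in $t$, and differentiation gives $\chi'(d^0)c_k=f$. Since $f$ was arbitrary, $\chi'(d^0)$ is invertible. Every point of $\mathcal N$ therefore has multiplicity one.
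\end{proof}

Let $T_{\rm c}=\diag(\tau_1,\dots,\tau_m)$ hold the time constants of the core. Choose $a$ larger than every coordinate of every point of $\mathcal N$. For small $\eps>0$ define
\begin{equation*}
G=G(d)=(I-\eps T_{\rm c}D)^{-1},\qquad G_a=G(ae),
\end{equation*}
and give the core the weights
\begin{equation}\label{eq:Wc}
W_{\rm c}=4(I+\eps T_{\rm c}M)G_a .
\end{equation}
We use $d\in(-\infty,a]^m$ as coordinates on its gain space $(0,1/4]^m$ by setting
\begin{equation}\label{eq:coords}
4s_j=\frac{1-\eps\tau_ja}{1-\eps\tau_jd_j},\qquad\text{that is,}\qquad 4G_a\diag(s)=G .
\end{equation}
Since $T_{\rm c}^{-1}(G-I)=\eps DG$, the Jacobian of the core is exactly
\begin{equation}\label{eq:Ac}
A_{\rm c}=\eps(M+D)G .
\end{equation}

To locate equilibria in net input space, write $x=\sqrt\eps\,u$. Because $4\sigma'(x)=1/\cosh^2(x/2)$, equation (\ref{eq:coords}) becomes
\begin{equation}\label{eq:du}
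d_j=a-\frac{1-\eps\tau_ja}{\eps\tau_j}\sinh^2\frac{x_j}2=a-\frac{u_j^2}{4\tau_j}+O(\eps),
\end{equation}
and (\ref{eq:centered}) becomes
\begin{equation}\label{eq:F}
\eps^{-3/2}\vartheta=F(u)+O(\eps),\qquad F_j(u)\equiv\frac{u_j^3}{12\tau_j}-au_j-(Mu)_j .
\end{equation}
Both estimates are uniform for bounded $u$. In the limit $\eps\to0$, the set $\mathcal N$ corresponds to the set $\mathcal U$ of the $2^mm!$ points
\begin{equation*}
u_j=2\varsigma_j\sqrt{\tau_j(a-d_j)},\qquad d\in\mathcal N,\quad\varsigma\in\{\pm1\}^m .
\end{equation*}

\begin{lemma}\label{lem:distinct}
The number $a$ can be chosen so that $F$ is injective on $\mathcal U$.
\end{lemma}

\begin{proof}
At the point labeled by $(d,\varsigma)$,
\begin{equation*}
F_j=-\tfrac23(2a+d_j)\,\varsigma_j\sqrt{\tau_j}\sqrt{a-d_j}-2\sum_kM_{jk}\,\varsigma_k\sqrt{\tau_k}\sqrt{a-d_k}.
\end{equation*}
Regard this as a function of $a$. The functions $\sqrt{a-t}$ for distinct real $t$ are linearly independent over the polynomials in $a$, since continuation around one $t$ changes the sign of only that function. After terms are collected, the coefficient of $\sqrt{a-t}$ in $F_j$ is nonconstant exactly when $t=d_j$, and its leading coefficient then determines $\varsigma_j$. Distinct labels therefore give distinct analytic functions $a\mapsto F$. Two such functions agree only on a discrete set, so we can avoid all coincidences.
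\end{proof}

We fix such an $a$ from now on.

\subsection{The Guard}

Consider $r$ further neurons, with time constant matrix $T_{\rm g}$ and decay rates $\ell_j$ given by $T_{\rm g}^{-1}=\diag(\ell_1,\dots,\ell_r)$. Let $\nu=\pm1$ select a side of the imaginary axis. We call a real $r\times r$ matrix $K$ a \emph{$\nu$-guard} if it has simple eigenvalues $\pm i\omega$ with $\omega>0$, its other eigenvalues satisfy $\nu\Re\lambda>0$, and
\begin{equation}\label{eq:guard}
\nu\Re\big[(i\omega+\ell_j)p_jq_j\big]>0\qquad(j=1,\dots,r).
\end{equation}
Here $Kq=i\omega q$, $p^TK=i\omega p^T$ and $p^Tq=1$, with no complex conjugation.

To see what (\ref{eq:guard}) means, give these neurons the weights $4(I+T_{\rm g}K)$ and write $g=4s\in(0,1]^r$. Their Jacobian is
\begin{equation*}
K(g)=(K+T_{\rm g}^{-1})\diag(g)-T_{\rm g}^{-1},
\end{equation*}
which equals $K$ at full gain $g=e$. The eigenvalue $i\omega$ continues to a simple eigenvalue $\Lambda(g)$, with $\partial_j\Lambda(e)=(i\omega+\ell_j)p_jq_j$. Hence there are $c>0$ and $0<\rho<1$ such that
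\begin{equation}\label{eq:pin}
\nu\Re\Lambda(g)\le-c\|e-g\|\qquad\text{on }\mathcal G\equiv[1-\rho,1]^r .
\end{equation}
Lowering any gain thus pushes $\Lambda$ away from the selected side. We take $\rho$ small enough that, on $\mathcal G$, we also have $|\Lambda-i\omega|<\omega/2$, and the eigenvalues other than $\Lambda$ and $\overline\Lambda$ satisfy $\nu\Re\lambda>0$.

For $\nu=1$, the matrix
\begin{equation}\label{eq:rot}
K=\begin{pmatrix}0&-1\\1&0\end{pmatrix}
\end{equation}
is a guard for any time constants, since $p_jq_j=1/2$. For $\nu=-1$, there is no guard when all decay rates equal $\ell$, because the bracketed numbers in (\ref{eq:guard}) then sum to $i\omega+\ell$. The next lemma shows that for six neurons this is the only obstruction.

\begin{lemma}\label{lem:guard}
If $\ell_1,\dots,\ell_6$ are not all equal, there is a $(-1)$-guard $K$ such that $-K$ is a P-matrix.
\end{lemma}

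\begin{proof}
Split the neurons into two triples with different mean decay rates. To do this, place two neurons with different rates in different triples, and exchange them if the means happen to agree.

We first build an oscillator on one triple, numbered $1,2,3$, with mean rate $\ell_*$. Put
\begin{equation*}
\zeta=\Big(\sum_{j=1}^3\frac1{i\omega+\ell_j}\Big)^{-1},\qquad\varpi_j=\frac\zeta{i\omega+\ell_j}.
\end{equation*}
Then $\sum_j\varpi_j=1$. As $\omega\to\infty$, we have $\varpi_j\to1/3$ and
\begin{equation}\label{eq:zeta}
\zeta=(i\omega+\ell_*)/3+O(1/\omega).
\end{equation}
For large $\omega$ there are angles $\psi_1=0$, $\psi_2\to2\pi/3$ and $\psi_3\to4\pi/3$ with
\begin{equation*}
\sum_j\varpi_j\exp(-2i\psi_j)=0 .
\end{equation*}
This follows from the implicit function theorem: the equation holds in the limit, and there its derivatives in $\psi_2$ and $\psi_3$ are independent over $\R$. Set $q_j=\exp(i\psi_j)$, $p_j=\varpi_j\exp(-i\psi_j)$ and $P=qp^T$. Then $p^Tq=1$ and $p^T\overline q=0$, so $P$ and $\overline P$ are projections that annihilate each other. The real matrix
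\begin{equation*}
K_0=\omega\big(iP-i\overline P-(I-P-\overline P)\big)
\end{equation*}
has eigenvalues $\pm i\omega$ and $-\omega$, and $(i\omega+\ell_j)p_jq_j=\zeta$ for each $j$. As $\omega\to\infty$, the entries of $-K_0/\omega$ tend to $\frac13+\frac23\sin(2\pi(j-k)/3)$. The principal minors of this limit are $1/3$, $1/3$ and $1$ in sizes one, two and three. So $-K_0$ is a P-matrix for large $\omega$.

Carry this out on both triples with the same large $\omega$, marking the results by one and two primes. By (\ref{eq:zeta}),
\begin{equation*}
\Im(\zeta'\overline{\zeta''})=\omega(\ell_*''-\ell_*')/9+O(1)\ne0 .
\end{equation*}
Thus $\zeta'$ and $\zeta''$ are independent over $\R$, and we can choose $\alpha\in\C$ with
\begin{equation}\label{eq:alpha}
\Re(\alpha\zeta')<0,\qquad\Re\big((1-\alpha)\zeta''\big)<0 .
\end{equation}
Now define $q=(q',q'')$, $p=(\alpha p',(1-\alpha)p'')$ and $\Pi=(P'\oplus P'')-qp^T$. The matrix $P'\oplus P''$ is the spectral projection of $K_0'\oplus K_0''$ for its double eigenvalue $i\omega$. It is the sum of the mutually annihilating rank-one projections $qp^T$ and $\Pi$. For $\eta>0$, the real matrix
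\begin{equation*}
K=(K_0'\oplus K_0'')-\eta(\Pi+\overline\Pi)
\end{equation*}
therefore has eigenvalues $\pm i\omega$, $-\eta\pm i\omega$, $-\omega$ and $-\omega$, with $q$ and $p$ the right and left eigenvectors for $i\omega$. Condition (\ref{eq:guard}) with $\nu=-1$ is exactly (\ref{eq:alpha}). For small $\eta$, the principal minors of $-K$ remain positive.
\end{proof}

\subsection{The Coupled Circuit}

We join the core to a $\nu$-guard through the weights
\begin{equation}\label{eq:W}
W=4\left[I+T\begin{pmatrix}\eps M&\eps^2B\\\eps^2C&K+\eps^4\gamma I\end{pmatrix}\right]\begin{pmatrix}G_a&0\\0&I\end{pmatrix},
\end{equation}
where $T=T_{\rm c}\oplus T_{\rm g}$, and the real matrices $B$, $C$ and the real number $\gamma$ are still to be chosen. In the gain coordinates $(d,g)$, the Jacobian is
\begin{equation}\label{eq:A}
A=\begin{pmatrix}A_{\rm c}&\eps^2B\diag(g)\\\eps^2CG&K(g)+\eps^4\gamma\diag(g)\end{pmatrix}.
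\end{equation}

\begin{lemma}\label{lem:confine}
Let $\mathcal D\subset(-\infty,a]^m$ be compact, with $\mathcal N$ in its interior, and let $\delta>0$. There are $B$, $C$ and $\gamma$, depending on $\eps$ but bounded as $\eps\to0$, and a neighborhood $\mathcal V$ of $\lambda^m$ among the real monic polynomials of degree $m$, such that the following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item[(i)] If $(d,g)\in\mathcal D\times\mathcal G$ and all eigenvalues of $A$ satisfy $\nu\Re\lambda\ge0$, then $\dist(d,\mathcal N)<\delta$ and $\|e-g\|<\delta$.
\item[(ii)] For each $d^0\in\mathcal N$ and $f\in\mathcal V$, there is $d\in\mathcal D$ with $\|d-d^0\|<\delta$ such that the spectrum of $A$ at $(d,e)$ consists of $\eps$ times the roots of $f$, together with $r$ eigenvalues satisfying $\nu\Re\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
All estimates below are uniform on $\mathcal D\times\mathcal G$.

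\emph{Step 1: an inequality that isolates $\mathcal N$.} Let $\mu_k(d)$ be the eigenvalues of $M+D$, and choose $\kappa>0$ with $2\kappa|\mu_k|\le1$ on $\mathcal D$. Define
\begin{equation*}
\varphi(d)=\nu\tr(M+D)-\kappa\tr\big((M+D)^2\big)=\varphi(0)+\nu\sum_jd_j-\kappa\sum_jd_j^2 .
\end{equation*}
The second equality holds because $M$ has zero diagonal. The function $\varphi$ vanishes on $\mathcal N$. If $d\in\mathcal D$ and $\nu\Re\mu_k\ge0$ for all $k$, then
\begin{equation*}
\varphi(d)=\sum_k\big(|\Re\mu_k|-\kappa(\Re\mu_k)^2+\kappa(\Im\mu_k)^2\big)\ge\kappa\sum_k|\mu_k|^2 ,
\end{equation*}
which is positive unless $d\in\mathcal N$. We can therefore fix $\beta>0$ such that $\varphi\ge2\beta$ on the compact set
\begin{equation*}
\mathcal K=\{d\in\mathcal D:\ \dist(d,\mathcal N)\ge\delta\ \text{ and }\ \nu\Re\mu_k(d)\ge0\text{ for all }k\}.
\end{equation*}

\emph{Step 2: choice of the coupling.} We make $\varphi$ appear in the response of the core at the frequency of the guard. Put $z_j=1+i\omega\tau_j$ for $j\le m$, and $Z=\diag(z)$. For $b\in\C^m$, equation (\ref{eq:Ac}) gives
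\begin{equation*}
H(d)\equiv e^TG(i\omega I-A_{\rm c})^{-1}b=e^T\big(i\omega I-\eps(M+ZD)\big)^{-1}b .
\end{equation*}
Expanding the inverse, for bounded $b$,
\begin{equation*}
\begin{split}
H(d)-H(0)={}&-\frac\eps{\omega^2}\sum_jb_jz_jd_j\\
&+\frac{i\eps^2}{\omega^3}\Big(\sum_jb_jz_j^2d_j^2+e^T(MZD+ZDM)b\Big)+O(\eps^3).
\end{split}
\end{equation*}
Take $b_j=(-i\nu\kappa\omega^3+\eps\omega^2t_j)/z_j$ with real $t_j$. The term of order $\eps$ is then purely imaginary. Since $\Re z_j=1$,
\begin{equation*}
\Re\big(H(d)-H(0)\big)=\eps^2\Big(\nu\kappa\sum_jd_j^2+l(d)-\sum_jt_jd_j\Big)+O(\eps^3),
\end{equation*}
where $l$ is a real linear form independent of $\eps$ and of the $t_j$. Choose the $t_j$ so that $l(d)-\sum_jt_jd_j=-\sum_jd_j$. The right side is then $-\nu\eps^2(\varphi(d)-\varphi(0))+O(\eps^3)$. With $\gamma=-\Re H(0)+\nu\eps^2(\beta-\varphi(0))$, we obtain
\begin{equation}\label{eq:design}
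\nu\big(\gamma+\Re H(d)\big)=\eps^2\big(\beta-\varphi(d)\big)+O(\eps^3).
\end{equation}
The real and imaginary parts of $q$ are linearly independent, because $q$ belongs to a nonreal eigenvalue of a real matrix. The same is true of $p$. We can thus choose bounded real matrices $B$ and $C$ with $Bq=b$ and $p^TC=e^T$.

\emph{Step 3: the spectrum.} As $\eps\to0$, the matrix (\ref{eq:A}) tends to $0\oplus K(g)$. It therefore has $m$ eigenvalues near $0$, a simple eigenvalue $\lambda_*$ near $\Lambda(g)$, the conjugate of $\lambda_*$, and $r-2$ further eigenvalues with $\nu\Re\lambda>0$.

By the Schur complement formula, $\lambda_*$ is an eigenvalue of $K(g)+\eps^4E$, where
\begin{equation*}
E=\big(\gamma I+CG(\lambda_*I-A_{\rm c})^{-1}B\big)\diag(g)
\end{equation*}
is bounded. First-order perturbation of the simple eigenvalue $\Lambda(g)$ gives
\begin{equation*}
\lambda_*=\Lambda(g)+\eps^4p(g)^TEq(g)+O(\eps^8),
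\end{equation*}
where $p(g)$ and $q(g)$ continue $p$ and $q$ smoothly with $p(g)^Tq(g)=1$. In particular, $\lambda_*=i\omega+O(\|e-g\|+\eps^4)$. Replacing $\lambda_*$ by $i\omega$ and $g$ by $e$ turns $p(g)^TEq(g)$ into $\gamma+H(d)$, with an error of that same order. By (\ref{eq:design}),
\begin{equation}\label{eq:key}
\nu\Re\lambda_*=\nu\Re\Lambda(g)+\eps^6\big(\beta-\varphi(d)\big)+O\big(\eps^4\|e-g\|+\eps^7\big).
\end{equation}

For the small eigenvalues, put $\lambda=\eps\mu$ and eliminate the guard block instead. This is possible for bounded $\mu$ because $K(g)$ is invertible. The characteristic equation becomes
\begin{equation*}
\det\big(\mu I-(M+D)G+O(\eps^3)\big)=0,
\end{equation*}
with an error term analytic in $\mu$. Apply the argument principle on a fixed circle enclosing all of the $\mu_k(d)$. It shows that the $m$ small eigenvalues are $\eps$ times the roots of a real monic polynomial $\chi_\eps(d,g)$, which is continuous in $(d,g)$ and converges uniformly to $\chi(d)$.

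\emph{Step 4: conclusion.} Suppose that (i) fails at points $(d,g)$ along a sequence $\eps\to0$. Since $\nu\Re\lambda_*\ge0$, equations (\ref{eq:pin}) and (\ref{eq:key}) give
\begin{equation*}
\tfrac c2\|e-g\|\le\eps^6\big(\beta-\varphi(d)+O(\eps)\big).
\end{equation*}
Hence $g\to e$, so the failure must eventually be that $\dist(d,\mathcal N)\ge\delta$. The same inequality shows that $\varphi\le\beta$ at any limit point of the $d$. But such a limit point lies in $\mathcal K$, by the convergence of $\chi_\eps$. This contradicts the choice of $\beta$ and proves (i).

For (ii), take a closed ball in $\mathcal D$ about each $d^0\in\mathcal N$, of radius less than $\delta$, on which $\varphi\le\beta/2$ and $\chi$ is a diffeomorphism onto its image. Lemma \ref{lem:real} makes this possible. On each ball, $\chi$ has Brouwer degree $\pm1$ at $\lambda^m$. By uniform convergence, $\chi_\eps(\cdot,e)$ has the same degree at every $f$ in a fixed small neighborhood $\mathcal V$ of $\lambda^m$, once $\eps$ is small. So $\chi_\eps(d,e)=f$ has a solution in each ball. At that solution, (\ref{eq:key}) gives $\nu\Re\lambda_*\ge\eps^6(\beta/2+O(\eps))>0$.
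\end{proof}

\section{Examples}

We now prove the lower bounds. We use the core first on its own, then with the 2-neuron guard, and finally with the 6-neuron guard.

\subsection{CTRNNs with the Most Nilpotent Points}

At a transversal nilpotent point, the chain rule shows that $s=\sigma'(x)$ is a nonsingular solution of $\det(\lambda I-A(s))=\lambda^n$. This is a system of $n$ equations of degrees at most $1,\dots,n$, so it has at most $n!$ nonsingular solutions. Each comes from at most $2^n$ points $x$.

For the matching example, take $m=n$ and the weights (\ref{eq:Wc}). The characteristic polynomial of $A_{\rm c}/\eps=(M+D)G$ is analytic in $(d,\eps)$ and equals $\chi(d)$ at $\eps=0$. By Lemma \ref{lem:real} and the implicit function theorem, each point of $\mathcal N$ continues to a nonsingular real solution for small $\eps>0$. There every $d_j<a$, so every $s_j<1/4$. Each solution therefore lifts to $2^n$ points $x$ with all $\sigma''(x_j)\ne0$, and these are transversal. Their net inputs are distinct for small $\eps$, by (\ref{eq:du}), (\ref{eq:F}) and Lemma \ref{lem:distinct}. This proves Theorem \ref{thm:centers}.

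As a concrete case, consider the 3-neuron circuit studied in \cite{beer21}, with $T=I$ and
\begin{equation*}
W_3=\begin{pmatrix}6&-1&1\\1&6&-1\\-1&1&6\end{pmatrix}.
\end{equation*}
After conjugation by $\diag(1,-1,1)$, its off-diagonal part is $-\frac{\sqrt3}2M$. Its Jacobian is nilpotent when
\begin{equation*}
6(s_1+s_2+s_3)=3,\quad37(s_1s_2+s_1s_3+s_2s_3)=3,\quad234\,s_1s_2s_3=1 .
\end{equation*}
Equivalently, the numbers $s_j-1/6$ are the three roots of
\begin{equation*}
t^3-\frac t{444}-\frac1{51948}.
\end{equation*}
This cubic alternates in sign at $t=-1/12,\,-1/36,\,0,\,1/12$. The gains are therefore distinct and lie in $(1/12,1/4)$, and their six orderings are nonsingular solutions. Thus $W_3$ has $48$ transversal triple-zero points, the most that any 3-neuron circuit can have.

\subsection{CTRNNs with Many Regions and Sheets}

Take $m=n-2$, $\nu=1$ and the guard (\ref{eq:rot}). Choose any $\mathcal D$ allowed by Lemma \ref{lem:confine}. Choose $\delta<\rho$ so that the closed $\delta$-balls about the points of $\mathcal N$ are disjoint and lie in the interior of $\mathcal D$. Let $W$ be given by (\ref{eq:W}) and that lemma, with $\eps$ small. Each $d^0\in\mathcal N$ defines a cell
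\begin{equation*}
\{(d,g):\ \|d-d^0\|<\delta,\ \ g\in(1-\delta,1]^2\}
\end{equation*}
in gain space. By part (i) of the lemma, $A$ has an eigenvalue with negative real part at every point of the boundary of a cell relative to $(0,1/4]^n$.

Along a region or a sheet, the number of eigenvalues on the imaginary axis is constant. By continuity, so is the number in each open half-plane. It follows that a region or sheet cannot leave a cell if it contains a point of that cell at which no eigenvalue has negative real part.

Part (ii) supplies such points in every cell. For a region, choose $f$ with small positive roots. For a sheet, give $f$ the required pattern of small roots on the imaginary axis and make its remaining roots small and positive. All five patterns are available when $m\ge4$. Since there are $(n-2)!$ disjoint cells, Theorem \ref{thm:regions} follows.

\subsection{CTRNNs with Many Islands}

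Suppose that $n\ge7$ and the time constants are not all equal. Number the neurons so that the last six time constants are not all equal. Take $m=n-6$, $\nu=-1$, the guard $K$ of Lemma \ref{lem:guard}, and weights of the form (\ref{eq:W}). Because we are now working in net input space, we must account for every equilibrium that belongs to a given input.

Split $x$ into core and guard parts $(x_{\rm c},x_{\rm g})$, and use the affine coordinates
\begin{equation*}
v=(v_{\rm c},v_{\rm g})=(\eps^{-3/2}\vartheta_{\rm c},\ \vartheta_{\rm g})
\end{equation*}
on net input space. For bounded $B$, $C$ and $\gamma$, equation (\ref{eq:centered}) reads
\begin{align}
\eps^{3/2}v_{\rm c}&=T_{\rm c}^{-1}\big(x_{\rm c}-h(x_{\rm c})\big)-\eps(M+aI)G_ah(x_{\rm c})-\eps^2Bh(x_{\rm g}),\label{eq:vc}\\
v_{\rm g}&=\Phi(x_{\rm g})+O(\eps^2),\label{eq:vg}
\end{align}
where $\Phi(x)=T_{\rm g}^{-1}(x-h(x))-Kh(x)$. The error in (\ref{eq:vg}) is uniform over all states, since $|h|<2$.

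The map $\Phi$ is proper, as it differs from $T_{\rm g}^{-1}x$ by a bounded function. It also vanishes only at $0$. To see this, let $x\ne0$ and $z=h(x)$. The P-matrix property gives an index $j$ with $z_j(-Kz)_j>0$, and $z_j(x_j-z_j)\ge0$, so $z_j\Phi_j(x)>0$. It follows that $x\to0$ whenever $\Phi(x)\to0$.

We can therefore choose $\xi>0$ so small that $\|\Phi(x_{\rm g})\|\le2\xi$ implies $g=4\sigma'(x_{\rm g})\in\mathcal G$. By Lemma \ref{lem:distinct}, we can also require that the $2^mm!$ closed balls
\begin{equation*}
\mathcal B(u^0)=\{v:\ \|v-(F(u^0),0)\|\le\xi\},\qquad u^0\in\mathcal U,
\end{equation*}
be disjoint. We will show that each of them contains an island.

\emph{All equilibria over the balls lie within the range of Lemma \ref{lem:confine}.} Consider any equilibrium with $v$ in one of the balls. For small $\eps$, equation (\ref{eq:vg}) gives $g\in\mathcal G$. Let $X=\|x_{\rm c}\|$, and take $\eps$ so small that $\|G_a\|\le2$ and $2\eps^2\|B\|\le\eps^{3/2}$. At an index where the norm $X$ is attained, (\ref{eq:vc}) gives
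\begin{equation*}
X-h(X)\le C_1\big(\eps h(X)+\eps^{3/2}\big),
\end{equation*}
with a constant $C_1$ independent of $\eps$, $B$, $C$ and $\gamma$. The right side tends to zero uniformly, so $X\le1$ for small $\eps$. On $[0,1]$ we have $h(X)\le X$ and $X-h(X)\ge X^3/20$. Hence $u=x_{\rm c}/\sqrt\eps$ satisfies
\begin{equation*}
\|u\|^3\le20\,C_1(\|u\|+1)
\end{equation*}
and is bounded. By (\ref{eq:du}), $d$ lies in a fixed box $\mathcal D=[a_-,a]^m$, which we enlarge so that its interior contains $\mathcal N$. How small $\eps$ must be depends on the bounds for $B$, $C$ and $\gamma$, but the box $\mathcal D$ does not. We may therefore use this box in Lemma \ref{lem:confine} to choose them. For bounded $u$, equation (\ref{eq:vc}) also gives
\begin{equation}\label{eq:vF}
v_{\rm c}=F(u)+O(\sqrt\eps).
\end{equation}

\emph{Choice of the circuit.} By continuity, there is $\delta>0$ with the following two properties. First, if the vector with entries $a-u_j^2/(4\tau_j)$ is within $2\delta$ of $d^0\in\mathcal N$, then no $u_j$ vanishes and $\|F(u)-F(u^0)\|\le\xi/2$, where $u^0\in\mathcal U$ is labeled by $d^0$ and the signs of $u$. Second, $\|e-4\sigma'(x_{\rm g})\|\le\delta$ implies $\|\Phi(x_{\rm g})\|\le\xi/2$. Choose $B$, $C$ and $\gamma$ by Lemma \ref{lem:confine} for this $\mathcal D$ and $\delta$, and then take $\eps$ sufficiently small.

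\emph{On the boundary of each ball, every equilibrium is unstable.} Suppose that an equilibrium has $v$ in one of the balls and has no eigenvalue with positive real part. Part (i) of Lemma \ref{lem:confine} gives $\dist(d,\mathcal N)<\delta$ and $\|e-g\|<\delta$. By (\ref{eq:du}), (\ref{eq:vg}), (\ref{eq:vF}) and the choice of $\delta$, the point $v$ is within $\xi/2+O(\sqrt\eps)<\xi$ of the center of a ball. Since the closed balls are disjoint, $v$ is on none of their boundaries.

\emph{Each ball meets $\mathcal R$.} Let $u^0$ be labeled by $(d^0,\varsigma)$. Apply part (ii) of Lemma \ref{lem:confine} to a polynomial with small negative roots. This gives a stable gain vector $(d,e)$ with $\|d-d^0\|<\delta$. Take $x_{\rm g}=0$, and take $x_{\rm c}$ with these gains and the signs $\varsigma$. The exact formula in (\ref{eq:du}) shows that $u$ is bounded, so the same estimates place the net input of this equilibrium inside $\mathcal B(u^0)$.

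Each ball thus meets $\mathcal R$ while its boundary does not, so it contains an island. This gives $2^{n-6}(n-6)!$ islands.

Finally, hold the balls fixed in $\theta$-space and perturb $W$. The stable equilibria persist by the implicit function theorem. Suppose that there were $W_k\to W$, each having a stable equilibrium with $\theta$ on the boundary of a ball. These equilibria are bounded, since $\|x-\theta\|\le\|W_k\|$. A subsequence would converge to an equilibrium for $W$, with $\theta$ on such a boundary and no eigenvalue of positive real part. We have just excluded this. The lower bound therefore holds on a neighborhood of $W$, which proves Theorem \ref{thm:islands}(c).

\section{Conclusion}

We have measured how complicated the parameter space of a logistic CTRNN can become as neurons are added. In particular, we have shown that (1) the stable input set is connected when the time constants are equal and no self-weight is 4, (2) for $n\ge7$, any other choice of time constants allows it to have factorially many islands, (3) for any time constants, the number of regions and of $\mathcal{BT}$, $\mathcal{ZH}$ and $\mathcal{HH}$ sheets can grow factorially, and (4) the maximum number of transversal nilpotent points is exactly $2^nn!$. The counts of islands and regions are optimal up to a factor exponential in $n$. A description that lists the regions of a chart one by one must therefore have factorial length in the worst case. Moreover, conclusions about global structure drawn from equal time constants need not survive a small mismatch, if they are meant to hold for all weights.

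Several questions remain. First, an exponential gap separates our upper and lower bounds, and we have not determined the smallest circuit that has an island. Second, although our islands occur for an open set of weights, the construction uses small parameters, and we have no estimate of how likely islands are in random, trained or evolved circuits. Third, our sheet counts do not cover cusp and generalized Hopf bifurcations, which depend on nonlinear terms as well as eigenvalues. Finally, we have studied only equilibria. Around each island there are inputs at which trajectories are bounded but every equilibrium is unstable, and it would be interesting to know what attractors are found there.

\end{document}
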